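\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\bf A Direct Proof of Posterior Consistency in Factor Analysis for Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interactions among correlated predictors can be estimated by making the response quadratic in a few latent factors. The main theoretical claim of Ferrari and Dunson for this model is that the posterior is consistent, both weakly and for the induced main effects and interactions, once enough factors are included. The existing proof verifies Kullback--Leibler support, invokes Schwartz's theorem, and then passes from weak convergence to moments. We replace these three stages by one change of measure, applied to a square. The argument cites no consistency theorem, handles bounded functions and moments together, and gives exponential convergence for interactions of any fixed order. We also give short proofs of the accompanying results on the induced regression and on fitting too few factors.
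\end{abstract}

\section{Introduction}

Regression with pairwise interactions is difficult when the predictors are numerous and strongly correlated, as measurements of chemical exposures often are. The Factor analysis for INteractions (FIN) model of \cite{FD} reduces the dimension by making the predictors linear, and the response quadratic, in shared Gaussian factors. Its main guarantee is posterior consistency when the number of factors is at least the true number. The obstacles to a proof are that the likelihood has no closed form, the parameters are not identifiable, and the parameter space is not compact.

\cite{FD} show that sup-norm neighborhoods of the truth lie in Kullback--Leibler neighborhoods, and then appeal to \cite{Schwartz}. The simplest proof of the whole claim that we know of is due to \cite{TS}, who also allow infinitely many factors. They obtain Kullback--Leibler support from the joint law of the factors and the data, apply Schwartz's theorem, and use the quadratic structure to show that weak convergence forces convergence of the moments that determine the regression. For general Gaussian polynomials this last stage can be done with hypercontractivity, the Paley--Zygmund inequality and uniform integrability \citep[Appendix A]{Jones}. Both FIN papers place their proofs in supplements, which we have not examined in full, so our comparison is with the route that their authors describe.

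That route rests on Schwartz's theorem, whose proof needs a lower bound on the integrated likelihood and a family of exponentially consistent tests. It then needs a further argument, since the theorem controls only bounded functions. Our contribution is to reach both conclusions at once. We observe that a shift in the mean of any function $f$ is detected by a square $(f+b)^2$, and that a square can be placed in a negative exponent however heavy its tails are. Bayes' formula then bounds the posterior directly. Apart from elementary integration, the proof uses only the strong law of large numbers and the equivalence of norms in finite dimension.

The individual devices have precedents. Transferring an exponential bound from the prior predictive law to the true law is the mechanism behind \cite{Schwartz}, \cite{Barron} and \cite{Kleijn}. Using the complete data for this purpose is an idea of \cite{DOR}. The lower-tail bound for nonnegative variables appears in \cite{Maurer}, and \cite{Oliveira} combines such bounds with a comparison of moments. We claim only their combination into the proof given here.

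\textit{Section 2} sets out the model. \textit{Section 3} states the results on misspecification and consistency, the main one being \textit{Proposition 3}. The propositions are numbered as in \cite{FD}, and all proofs are in the \textit{Appendix}.

\section{Model}

\subsection{Model and Properties}

The observations $W_i=(X_i,y_i)\in\mathbb{R}^p\times\mathbb{R}$ are independent copies of $W=(X,y)$, where
\begin{equation}\label{model}
\begin{aligned}
y&=\eta^T\omega+\eta^T\Omega\eta+\xi_y, & \xi_y&\sim N(0,\sigma^2),\\
X&=\Lambda\eta+\xi, & \xi&\sim N_p(0,\Psi),\qquad \eta\sim N_k(0,I).
\end{aligned}
\end{equation}
Here $\eta,\xi,\xi_y$ are independent, $\Omega$ is symmetric, $\Psi$ is diagonal, and all noise variances are positive. For $\Theta=(\omega,\Omega,\Lambda,\Psi,\sigma^2)$, write $P_\Theta$ and $p_\Theta$ for the law and density of $W$, and $\E_\Theta$ for expectation. Put $V=(I+\Lambda^T\Psi^{-1}\Lambda)^{-1}$ and $A=V\Lambda^T\Psi^{-1}$.

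\begin{prop}
For every $\Theta$,
\begin{itemize}
\item[(i)] $\E_\Theta(y\mid X)=\tr(\Omega V)+\omega^TAX+X^TA^T\Omega AX$,
\item[(ii)] $\Cov_\Theta(X,y)=\Lambda\omega$.
\end{itemize}
\end{prop}

The targets of inference are therefore the induced main effects $\beta_X=A^T\omega$ and interactions $\Omega_X=A^T\Omega A$. Let $\gamma(\Theta)$ list all coefficients of the polynomial $\E_\Theta(y\mid X)$. It determines $\beta_X$ and $\Omega_X$ linearly.

Although $p_\Theta$ is intractable, the density $q_\Theta$ of the complete observation $U=(\eta,X,y)$ is a product of three normal densities. Expanding the squares in their exponents gives
\begin{equation}\label{poly}
\log q_\Theta(u)=c(\Theta)^Tm(u),
\end{equation}
where $m(u)$ lists the monomials of degree at most four and $c$ is continuous. We will not need a formula for $c$.

\subsection{Priors}

Let $\Pi$ be a proper prior that does not depend on $n$. The posterior is
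\begin{equation}\label{bayes}
\Pi_n(B)=\frac{\int_B\prod_{i=1}^np_\Theta(W_i)\,\Pi(d\Theta)}{\int\prod_{i=1}^np_\Theta(W_i)\,\Pi(d\Theta)}.
\end{equation}
Only the support of $\Pi$ will matter. \cite{FD} use Gaussian priors for $\omega$ and $\Omega$, inverse gamma priors for the variances, and a scale mixture of Laplace distributions for $\Lambda$. Given the scales, this prior has a strictly positive density, so it charges every nonempty open set.

\subsection{Higher Order Interactions}

For interactions of order $Q\ge2$, replace the mean of $y$ in \eqref{model} by a polynomial in $\eta$ of degree at most $Q$, whose coefficients take the place of $(\omega,\Omega)$. Then \eqref{poly} holds with degree $2Q$. The proof of \textit{Proposition 1} writes $\eta=AX+r$ with $r$ Gaussian and independent of $X$, so $\E_\Theta(y\mid X)$ is a polynomial of degree at most $Q$. \textit{Proposition 3} below holds in this setting too, and only the degrees change in its proof.

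\section{Properties of the Model}

Suppose that the data follow \eqref{model} with $k_0$ factors and parameter $\Theta_0$. A subscript $0$ refers to the truth, and almost sure statements are made under the true law. We first consider fitting too few factors to the predictors. Let $v_1\ge\dots\ge v_p$ be the eigenvalues of $\Lambda_0\Lambda_0^T$.

\begin{prop}
Let $k<k_0\le p$, $\Psi_0=s_0I$ and $\Psi=sI$, and let the prior on $(\Lambda,s)$ charge every nonempty open set. The divergence
\[
K(\Lambda,s)=KL\big(N_p(0,\Lambda_0\Lambda_0^T+s_0I),\,N_p(0,\Lambda\Lambda^T+sI)\big)
\]
attains its minimum $K^*$, and
\[
K^*\le\frac12\sum_{j=k+1}^{k_0}\frac{v_j}{s_0}.
\]
Almost surely, the posterior given $X_1,\dots,X_n$ assigns probability tending to one to every open set that contains all the minimizers.
\end{prop}

The bound is half of that in \cite{FD}. The limit must be a set, since $\Lambda$ can be rotated. Concentration on minimizers is the phenomenon described by \cite{Berk}, and the minimizers can be read from \cite{TB}, but the proof uses neither result. The original statement mentions only $(\Lambda,\Psi)$ and does not say which data are conditioned on. We condition on the predictors. An example at the end of the \textit{Appendix} shows that the original bound can fail if the responses are included.

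We now come to the main result. When $k\ge k_0$, pad $\omega_0$, $\Omega_0$ and $\Lambda_0$ with zeros, which does not change $P_0$. Let $d_\infty$ be the sup-norm distance between parameters, and let $KL(\Theta_0,\Theta)=\E_0\log\{p_0(W)/p_\Theta(W)\}$.

\begin{prop}
Let $k\ge k_0$, and suppose that $\Pi$ charges every $d_\infty$-ball around $\Theta_0$. For every $\epsilon>0$ the following hold.
\begin{itemize}
\item[(i)] There is $\delta>0$ such that $d_\infty(\Theta_0,\Theta)<\delta$ implies $KL(\Theta_0,\Theta)<\epsilon$.
\item[(ii)] If $f$ is a bounded Borel function or a polynomial of $W$, then almost surely
\[
\Pi_n\big(|\E_\Theta f-\E_0f|\ge\epsilon\big)\to0
\]
exponentially fast. In particular, the posterior is weakly consistent at $P_0$.
\item[(iii)] Almost surely, $\Pi_n\big(\|\gamma(\Theta)-\gamma(\Theta_0)\|\ge\epsilon\big)\to0$ exponentially fast. In particular, the posterior is consistent for $\beta_X$ and $\Omega_X$.
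\end{itemize}
\end{prop}

No condition is placed on the rank of $\Lambda_0$ or on the tails of the prior. Part (i) follows from the standard data-processing argument, as in \cite{TS}. It is included because it belongs to the original statement, and it is not used to prove (ii) or (iii).

In \cite{FD} the quantifiers of (i) are printed as ``for any $\delta$ there exists an $\epsilon$'', whereas consistency requires the order above. Our proof also gives the printed version when $\delta$ is smaller than every true noise variance. For large $\delta$ that version is false: the ball then contains parameters with $\Lambda=0$ and $\Psi\to0$, along which the divergence is unbounded.

\section{Discussion}

The proof of \textit{Proposition 3}(ii) uses two features of FIN. The complete log likelihood is a polynomial whose coefficients are continuous in the parameter, and an observation is a polynomial of bounded degree in finitely many standard normal variables. Any latent variable model with these features can be treated in the same way. Since nothing is proved about the location of $\Theta$ itself, redundant factors and the boundary of the parameter space need no attention.

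We have kept $p$ and $k$ fixed, as in \cite{FD}. The infinite factor priors of \cite{TS} are not covered, because the argument uses finite dimensionality both in \eqref{poly} and in the comparison of norms.

\begin{thebibliography}{99}

\bibitem[Barron(1988)]{Barron}
Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Department of Statistics, University of Illinois.

\bibitem[Berk(1966)]{Berk}
Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \textit{Annals of Mathematical Statistics} 37, 51--58.

\bibitem[Douc et~al.(2020)]{DOR}
Douc, R., J. Olsson, and F. Roueff (2020). Posterior consistency for partially observed Markov models. \textit{Stochastic Processes and their Applications} 130, 733--759. arXiv:1608.06851.

\bibitem[Ferrari and Dunson(2021)]{FD}
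Ferrari, F. and D. B. Dunson (2021). Bayesian factor analysis for inference on interactions. \textit{Journal of the American Statistical Association} 116, 1521--1532. We refer to the version arXiv:1904.11603.

\bibitem[Jones(2026)]{Jones}
Jones, C. (2026). Regularity lemma for Gaussian polynomials. arXiv:2610.16180.

\bibitem[Kleijn(2021)]{Kleijn}
Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. \textit{Annals of Statistics} 49, 182--202.

\bibitem[Maurer(2003)]{Maurer}
Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \textit{Journal of Inequalities in Pure and Applied Mathematics} 4(1), Article 15.

\bibitem[Oliveira(2016)]{Oliveira}
Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \textit{Probability Theory and Related Fields} 166, 1175--1194.

\bibitem[Schwartz(1965)]{Schwartz}
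Schwartz, L. (1965). On Bayes procedures. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 4, 10--26.

\bibitem[Tipping and Bishop(1999)]{TB}
Tipping, M. E. and C. M. Bishop (1999). Probabilistic principal component analysis. \textit{Journal of the Royal Statistical Society, Series B} 61, 611--622.

\bibitem[Tsukamoto and Sugasawa(2026)]{TS}
Tsukamoto, S. and S. Sugasawa (2026). Bayesian regression with interactions via shared ordered factor shrinkage. arXiv:2612.44246.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Proposition 1]
\textit{(i)} We use the usual Gaussian regression residual. Since $A\Lambda=I-V$,
\[
r=\eta-AX=V(\eta-\Lambda^T\Psi^{-1}\xi).
\]
Thus $\Cov(r,X)=V(\Lambda^T-\Lambda^T)=0$ and $\Cov(r)=VV^{-1}V=V$. By joint normality, $r\sim N_k(0,V)$ is independent of $X$. Substitute $\eta=AX+r$ in \eqref{model} and average over $r$ and $\xi_y$.

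\textit{(ii)} The vector $X\,\eta^T\Omega\eta$ is odd in $(\eta,\xi)$, so it has mean zero. This leaves $\E_\Theta(Xy)=\E_\Theta(X\eta^T)\omega=\Lambda\omega$.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Let $\Sigma=\Lambda\Lambda^T+sI$, and let $\rho_1,\dots,\rho_p>0$ be the eigenvalues of $\Sigma^{-1}\Sigma_0$. Then
\begin{equation}\label{gauss}
2K+p=\sum_{j=1}^p(\rho_j-\log\rho_j).
\end{equation}
On a sublevel set of $K$, the $\rho_j$, and hence the eigenvalues of $\Sigma$, stay away from $0$ and $\infty$. As $k<p$, the least eigenvalue of $\Sigma$ is $s$, and also $\|\Lambda\|_F^2\le\tr\Sigma$. The sublevel sets of the continuous function $K$ are therefore compact, and $K^*$ is attained.

Take $s=s_0$ and let $\Lambda\Lambda^T$ consist of the $k$ leading spectral terms of $\Lambda_0\Lambda_0^T$. Then $\rho_j=1+v_j/s_0$ for $k<j\le k_0$, and $\rho_j=1$ otherwise. Dropping the logarithms in \eqref{gauss} gives the bound on $K^*$.

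With $S_n=n^{-1}\sum_iX_iX_i^T$, the likelihood is proportional to $e^{-nK_n}$, where $K_n=K+\frac12\tr\{\Sigma^{-1}(S_n-\Sigma_0)\}$. Almost surely $\delta_n=\|\Sigma_0^{-1/2}S_n\Sigma_0^{-1/2}-I\|_{op}\to0$. Since $\rho/2\le\rho-\log\rho$, for all $(\Lambda,s)$ we have
\[
|K_n-K|\le\frac{\delta_n}{2}\sum_j\rho_j\le\delta_n(2K+p).
\]
Let $G$ be open and contain the minimizers. By compactness of the sublevel sets, $K\ge K^*+4\epsilon$ off $G$ for some $\epsilon>0$. For large $n$, the last display gives $K_n\ge K^*+3\epsilon$ off $G$, and $K_n\le K^*+2\epsilon$ on the nonempty open set $\{K<K^*+\epsilon\}$. The posterior mass outside $G$ is then at most $e^{-n\epsilon}/\Pi(K<K^*+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition 3]
\textit{(i)} We have $p_\Theta(W)/p_0(W)=\E_0\{q_\Theta(U)/q_0(U)\mid W\}$. Jensen's inequality and \eqref{poly} give
\[
KL(\Theta_0,\Theta)\le\{c(\Theta_0)-c(\Theta)\}^T\,\E_0m(U).
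\]
The right side is continuous and vanishes at $\Theta_0$, which proves (i). It is also bounded on compact sets, which proves the printed version for the stated range of $\delta$.

\medskip
\noindent\textit{(ii) Step 1: a change of measure.} By \eqref{poly}, for every $\delta>0$,
\[
R_n:=\int\prod_{i=1}^n\frac{q_\Theta(U_i)}{q_0(U_i)}\,\Pi(d\Theta)
\ \ge\ \Pi\big(\|c(\Theta)-c(\Theta_0)\|<\delta\big)\,e^{-\delta\|\sum_im(U_i)\|}.
\]
The prior probability is positive because $c$ is continuous, and $n^{-1}\sum_im(U_i)$ converges by the strong law. As $\delta$ is arbitrary, $\liminf n^{-1}\log R_n\ge0$ almost surely.

Let $B$ be a nonempty Borel set of parameters, and let $h(W)$ be bounded below with $\E_0h<\infty$. Then
\begin{equation}\label{identity}
\E_0\Big[R_n\,\Pi_n(B)\,e^{-\sum_ih(W_i)}\Big]=\int_B\big(\E_\Theta e^{-h}\big)^n\,\Pi(d\Theta).
\end{equation}
Indeed, the true density cancels $\prod_iq_0(U_i)$ in $R_n$. Integrating out the factors then produces the denominator of \eqref{bayes}, which cancels in turn. All integrands are nonnegative, so the order of integration is immaterial.

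Put $M=\sup_B\E_\Theta e^{-h}$, and let $Z_n$ be the variable in brackets in \eqref{identity}. The sum $\sum_nZ_n/(n^2M^n)$ has finite mean, so almost surely $Z_n\le n^2M^n$ for large $n$. Taking logarithms and applying the strong law to $h$, we get
\begin{equation}\label{key}
\limsup_{n\to\infty}\frac1n\log\Pi_n(B)\ \le\ \E_0h+\log\sup_{\Theta\in B}\E_\Theta e^{-h}
\qquad\text{almost surely.}
\end{equation}

\noindent\textit{Step 2: a square.} Subtract a constant so that $\E_0f=0$. Since $f$ may be replaced by $-f$, it suffices to treat $B=\{\Theta:\E_\Theta f\ge\epsilon\}$, which we may assume is nonempty. Set
\[
b=\frac{\E_0f^2}{\epsilon},\qquad g=\Big(\frac{f+b}{\epsilon+b}\Big)^2,\qquad \mu_\Theta=\E_\Theta g.
\]
Then $\E_0g=b/(\epsilon+b)<1$, whereas $\mu_\Theta\ge1$ on $B$ by Jensen's inequality.

There is a finite $C$ with $\E_\Theta(g/\mu_\Theta)^2\le C$ on $B$. For bounded $f$ this is immediate. If $f$ is a polynomial of degree $d$, then under $\Theta$ the variable $g/\mu_\Theta$ has $L^1$ norm one and is a polynomial of degree at most $4d$ in the standard normal vector $(\eta,\Psi^{-1/2}\xi,\xi_y/\sigma)$. Such polynomials form a finite-dimensional space that does not depend on $\Theta$, and on it the Gaussian $L^1$ and $L^2$ norms are equivalent.

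Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain for $t>0$ and $\Theta\in B$
\[
\E_\Theta e^{-tg}\le\E_\Theta e^{-tg/\mu_\Theta}\le1-t+Ct^2/2.
\]
With $h=tg$, the right side of \eqref{key} is therefore at most $-t(1-\E_0g)+Ct^2/2$, which is negative for small $t$. This proves the exponential convergence. Weak consistency follows, since every weak neighborhood of $P_0$ contains one defined by the means of finitely many bounded continuous functions.

\medskip
\noindent\textit{(iii)} Let $\phi(X)$ list the monomials of degree at most two. By \textit{Proposition 1}, $\E_\Theta(y\mid X)=\phi(X)^T\gamma(\Theta)$, so
\[
\gamma(\Theta)=\{\E_\Theta(\phi\phi^T)\}^{-1}\,\E_\Theta(\phi y).
\]
The matrix is invertible because $X$ has a positive density. Thus $\gamma$ is a continuous function of finitely many polynomial moments, and (ii) applies to each of them.
\end{proof}

\paragraph{The conditioning in Proposition 2.}
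The following example is not needed for the proofs above. Take $p=k_0=2$, unit noise variances, a small $a\in(0,1)$, and
\[
x_1=a\eta_1+\xi_1,\qquad x_2=a^3\eta_2+\xi_2,\qquad y=\eta_2+\eta_2^2+\xi_y .
\]
Fit $k=1$, $\Lambda=(\lambda_1,\lambda_2)^T$ and $\Psi=sI$, with a prior charging every nonempty open set. The original bound is $K\le v_2/s_0=a^6$. By \eqref{gauss} it forces $\Sigma=\Sigma_0+O(a^3)$. Hence $\lambda_1^2\ge\Sigma_{11}-\Sigma_{22}=a^2+O(a^3)$, and so $|\lambda_1|>a/2$. We show that for small $a$ the posterior given both $X$ and $y$ satisfies $\Pi_n(|\lambda_1|>a/2)\to0$ almost surely.

The truth is also a one-factor model, with factor $\eta_2$ and noise covariance $\operatorname{diag}(1+a^2,1)$. Let $q_0$ be its complete density, and let $\Theta_1$ be the same parameter with noise covariance $I$. Centering the ball of Step 1 at $\Theta_1$ gives
\[
\liminf n^{-1}\log R_n\ge\E_0\log(q_{\Theta_1}/q_0)=-\tfrac12\{a^2-\log(1+a^2)\}\ge-a^4/4.
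\]
So \eqref{key} holds with $a^4/4$ added to its right side.

Apply Step 2 to $y,y^2,y^3,y^4$ and $x_1^4/(1+a^2)^2$. Their true laws do not depend on $a$, and so neither do the negative bounds from that step. For fixed $\epsilon$ and small $a$, the posterior thus concentrates on the set $G$ where these five means are within $\epsilon$ of their true values. In the fitted model $\E_\Theta y=\Omega$ and $\E_\Theta(y-\Omega)^3=8\Omega^3+6\omega^2\Omega$, so we can fix $\epsilon$ such that $|\omega|\ge1/2$ on $G$. By the Cauchy--Schwarz inequality, the second moment of $x_1y$ is at most a constant $L$ independent of $a$, both on $G$ and under the truth.

Now $\E_0(x_1y)=0$, while $\E_\Theta(x_1y)=\lambda_1\omega$. For $B_\pm=G\cap\{\pm\lambda_1\omega\ge a/4\}$, take $z=\pm t\,x_1y$ and $h=z+z^2$, with $t=a/(16L)$. Since $e^{-h}\le(1+z+z^2)^{-1}\le1-z+z^2$, we obtain
\[
\limsup\frac1n\log\Pi_n(B_\pm)\le\frac{a^4}{4}-\frac{ta}{4}+2Lt^2=\frac{a^4}{4}-\frac{a^2}{128L},
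\]
which is negative for small $a$. The sets $B_+$ and $B_-$ cover $G\cap\{|\lambda_1|>a/2\}$, so the claim follows.

\end{document}
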